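# Comparing Mean Vectors under Local Differential Privacy: with Optimal Sample Size in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An A/B test usually tracks many metrics, and its first question is whether their means have moved. We determine, up to universal constants, how many users are needed to answer it under local differential privacy (LDP). Each user holds a vector of norm at most $m$ in $\mathbb R^d$, and the two populations are otherwise arbitrary. For $\varepsilon\le1$ and fixed significance and power, detecting a distance $\theta$ between the means takes
$$\Theta\Big(\frac{m^2}{\varepsilon^2\theta^2}\sqrt{\min\{d,\ \ln(em/\theta)\}}\Big)$$
users. The cost therefore stays bounded as $d\to\infty$, although the cost of estimating the means is linear in $d$. Our full formula is tight for every privacy budget and for arbitrarily small type-I and type-II errors. A one-round test attains it, and no amount of interaction improves it. The same number of users suffices to test equivalence and to estimate the distance between the means.

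## Introduction

Online experiments rarely measure a single number. A company that changes its product compares the control and the treatment on a long list of metrics, such as the time spent in each of many applications. These records describe individual behavior in detail. Under local differential privacy, each record is randomized on the user's device, and the analyst sees only the result.

Ding, Nori, Li, and Allen (2018) showed how to compare the means of one bounded counter in this model. Their *transformation-based* test collects a bit whose distribution depends on the population only through its mean. It therefore remains valid when the two populations have different variances or shapes. For $\varepsilon\le1$, it detects a gap $\theta$ with $O(m^2/(\varepsilon^2\theta^2))$ users.

We study the same question for vectors. This is the nonparametric multivariate Behrens–Fisher problem under LDP.

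**Challenges and our contributions.** Neither estimation nor transformation scales with the dimension. For $\varepsilon\le1$, estimating the means takes order $dm^2/(\varepsilon^2\theta^2)$ users (Duchi, Jordan, and Wainwright 2018; Duchi and Rogers 2019). A $\chi^2$-type statistic on the same reports only reduces $d$ to $\sqrt d$. Reports whose distribution depends on the mean alone also cost a factor $d$ (Proposition 2).

A better test must use reports that are sensitive to other features of the population. These features may differ between control and treatment even under the null hypothesis, so they put significance at risk. We determine what it costs to control this risk. Let $\alpha$ and $\beta$ be the two error bounds, and put
$$\ell=\ln\frac1{\alpha\beta},\qquad k=\min\{d,\ \ln(em/\theta)\}.$$
The optimal sample size (Theorem 1) is of order
$$\frac{m^2}{\varepsilon^2\theta^2}\Big(\ell+\sqrt{k\ell}\Big)\quad\text{if }\varepsilon\le1,\qquad
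\frac{m^2}{\theta^2}\Big(\ell+\sqrt{\frac{k\ell}{\varepsilon e^{\varepsilon}}}\Big)\quad\text{if }\varepsilon\ge1.$$

Three consequences follow.

- Dimensions beyond $\ln(em/\theta)$ cost only a constant factor.
- Vectors are still harder than scalars. The factor $\sqrt{\ln(em/\theta)}$ cannot be removed, and it has no counterpart without privacy.
- A budget of $\varepsilon=1+\ln\ln(em/\theta)$ gives the non-private sample size $\Theta(m^2\ell/\theta^2)$ in every dimension. For estimating the mean vector, the corresponding budget is of order $d$.

Our *projection-based LDP test* maps the data to a random space whose dimension is just large enough to make clipping harmless. Our lower bound hides the signal under a random perturbation that leaves the mean unchanged. To handle arbitrary interaction, we prove an inequality between mixture likelihoods that holds separately at each typical transcript.

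**Related work.** Scalar LDP tests and confidence intervals were developed further by Gaboardi, Rogers, and Sheffet (2019) and Waudby-Smith, Wu, and Ramdas (2023). With a trusted curator, multivariate mean tests were studied by Dunsche, Kutta, and Dette (2021) and Narayanan (2022).

Another line of work tests equality of *distributions* under LDP (Berrett and Butucea 2020; Mun, Kwak, and Kim 2024; Kent, Berrett, and Yu 2025). For categorical data, interaction gives dimension-free rates in Euclidean distance. Shared random rotations help in Gaussian models with known covariance (Acharya, Canonne, and Tyagi 2020; Cai, Chakraborty, and Vuursteen 2024). In both settings the mean determines the distribution, so the difficulty above does not arise.

The closest general result we know is by Ghazi et al. (2023), who use random projections to estimate quadratic forms under LDP. Applied to the squared distance, their accuracy gives a test with about $m^4/(\varepsilon^2\theta^4)$ users, up to logarithms. We know of no earlier interactive lower bound for our problem beyond the scalar one.

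Several of our tools are borrowed. The test uses random projection (Lopes, Jacob, and Wainwright 2011), a split-sample inner product (see Kim and Ramdas 2024), and the asymmetric response of Wang et al. (2017). The lower bound uses mixtures of alternatives (Ingster and Suslina 2003), quadratic likelihood expansions (Le Cam and Yang 2000), and the product form of transcripts (Duchi and Rogers 2019; Joseph et al. 2019). The role of total variation in LDP information was emphasized by Duchi and Ruan (2024).

## Preliminaries

Each user has a private vector $x\in\mathbb R^d$ with Euclidean norm $\|x\|\le m$. In algorithms and proofs we rescale to $m=1$. The letters $c$ and $C$ denote positive universal constants.

**Hypothesis testing to compare mean vectors.** We draw $n$ users independently from each of two populations $\mathbf A$ and $\mathbf B$. For a given vector $\delta_0$, let
$$\delta=\mu_{\mathbf A}-\mu_{\mathbf B}-\delta_0,\qquad D=\|\delta\|.$$
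A test has *significance level* $\alpha$ if it rejects with probability at most $\alpha$ whenever $D=0$. It has *power* $1-\beta$ if it accepts with probability at most $\beta$ whenever $D\ge\theta$.

**Local model of differential privacy.** A protocol may have many rounds, and a user may speak repeatedly. Each message depends on its sender's vector, its sender's coins, and the transcript so far. The transcript includes the public coins and the final decision.

**Definition 1.** A protocol is $\varepsilon$-LDP if changing one user's vector changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$.

Restrict the inputs to a finite set, apply the chain rule, and group each user's factors. The transcript $z$ then has density
$$\prod_i q_i(z\mid x_i),\qquad\text{with}\quad q_i(z\mid x)\le e^\varepsilon q_i(z\mid x'),\tag{1}$$
with respect to a measure that does not depend on the inputs. The inequality holds almost everywhere because changing $x_i$ changes only one factor. Our main lower bound uses nothing else about the protocol.

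**Problem statement: optimal sample size.** Let $n^*$ be the least $n$ for which an $\varepsilon$-LDP test with $\delta_0=0$ has significance level $\alpha$ and power $1-\beta$. Define
$$\bar\varepsilon=\min\{\varepsilon,1\},\qquad \Lambda=e^\varepsilon+e^{-\varepsilon}-2,\qquad T=\ln(1+\Lambda),$$
$$N=\frac{m^2}{\theta^2}\Big(\frac{\ell}{\bar\varepsilon^2}+\sqrt{\frac{k\ell}{\Lambda T}}\Big).\tag{2}$$
For $\varepsilon\le1$ we have $\Lambda\asymp T\asymp\varepsilon^2$. For $\varepsilon\ge1$ we have $\Lambda\asymp e^\varepsilon$ and $T\asymp\varepsilon$.

**Theorem 1.** *For all $d\ge1$, $0<\theta\le m$, $\varepsilon>0$, and $\alpha,\beta\in(0,1/4]$, we have $cN\le n^*\le CN$.*

Theorems 2 and 3 give the upper bound, and Theorem 5 gives the lower bound.

**Building block: one bit per vector.** For a counter $a\in[0,b]$, the $\varepsilon$-LDP mechanism $\mathfrak M_{\varepsilon,b}$ of Ding, Kulkarni, and Yekhanin (2017) outputs a bit that equals $1$ with probability
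$$\frac1{e^\varepsilon+1}+\frac ab\cdot\frac{e^\varepsilon-1}{e^\varepsilon+1}.$$
We use it in a variant $\mathfrak V_b$ of the hemisphere mechanism of Duchi, Jordan, and Wainwright (2018). Given $y\in\mathbb R^j$ with $\|y\|\le b$ and a fresh public vector $g\sim\mathcal N(0,I_j)$, the user sends
$$z=\mathfrak M_{\bar\varepsilon,2b}\big(b+\|y\|\operatorname{sign}\langle g,y\rangle\big).$$
The server decodes this bit as $\mathfrak V_b(y)=\sqrt{\pi/2}\;b\coth(\bar\varepsilon/2)\,(2z-1)\,g$.

Call a random vector $\zeta$ *$v$-subgaussian* if $\mathbf E e^{\langle w,\zeta\rangle}\le e^{v\|w\|^2/2}$ for all $w$.

**Proposition 1.** *$\mathfrak V_b$ is $\bar\varepsilon$-LDP, and $\mathfrak V_b(y)-y$ is centered and $(Cb^2/\bar\varepsilon^2)$-subgaussian.*

**Proof:** Privacy is inherited from $\mathfrak M$. For $y\ne0$, unbiasedness follows from
$$\mathbf E[2z-1\mid g]=\tanh(\bar\varepsilon/2)\frac{\|y\|}{b}\operatorname{sign}\langle g,y\rangle,\qquad \mathbf E[g\operatorname{sign}\langle g,y\rangle]=\sqrt{\frac2\pi}\frac{y}{\|y\|}.$$
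For $y=0$ the bit is uniform and independent of $g$. Finally, $|\langle w,\mathfrak V_b(y)\rangle|\le3(b/\bar\varepsilon)|\langle w,g\rangle|$, and centering changes a subgaussian bound by a constant factor. ∎

**Concentration bounds.** We use the following standard facts, with $x\ge1$. For the first two see Vershynin (2018), and for the third see Pinelis (1994).

- **(F1)** Let $\Gamma\in\mathbb R^{j\times d}$ have independent $\mathcal N(0,1/j)$ entries, and let $w$ be a unit vector. For $t\ge0$, each of the events $\|\Gamma w\|>1+t$ and $\|\Gamma\|_{\rm op}>1+\sqrt{d/j}+t$ has probability at most $e^{-jt^2/2}$. For $0<\eta<1$, we have $\Pr[\,|\|\Gamma w\|^2-1|>\eta\,]\le2e^{-j\eta^2/8}$.
- **(F2)** Let $\zeta\in\mathbb R^j$ be $v$-subgaussian and let $w$ be fixed. Each of the bounds $|\langle w,\zeta\rangle|\le\|w\|\sqrt{2vx}$ and $\|\zeta\|\le C\sqrt{v(j+x)}$ fails with probability at most $2e^{-x}$.
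- **(F3)** Take $n$ i.i.d. vectors with $\|Y\|\le b$ and $\mathbf E\|Y\|^2\le\sigma^2$. Except with probability $2e^{-x}$, their average is within $C(\sigma\sqrt{x/n}+bx/n)$ of its mean.

## Projection-based LDP Test

Call a randomizer *mean-only* if, for each value of the public coins, its output distribution depends on the input population only through the mean. This is the property behind the scalar transformation-based test. For vectors it is too restrictive.

**Proposition 2.** *If $\theta\le m/2$, a one-round $\varepsilon$-LDP test built from mean-only randomizers needs $n\ge dm^2/(\bar\varepsilon^2\theta^2)$.*

The proof is in the appendix.

**Projecting and clipping.** All users apply the same random matrix $\Gamma$ with $j$ rows. This preserves the linear null hypothesis and approximately preserves $D$. Most projected vectors have norm at most $2$, but clipping the others to that radius could shift the mean by more than $\theta$. We therefore collect the clipped *core* and the remaining *tail* separately. The tail is rarely nonzero, which makes it cheap to report when $\varepsilon$ is large.

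We may assume $\varepsilon\le1+\ln k$. At that budget $\Lambda\ge k$ and $T\ge\ln2$, so $N$ is already $O(\ell/\theta^2)$, and any further budget can be left unused.

The test has a precision parameter $\rho\ge1$, which equals $1$ except in the extensions. With a large constant $C_1$, set
$$r=\max\{1,\lfloor\varepsilon\rfloor\},\qquad q=e^{\bar\varepsilon-\varepsilon},\qquad j=\lceil C_1\rho^2(\ell+r+kqr)\rceil,\qquad R=\sqrt{2k/j}.$$
Since $T\asymp r\bar\varepsilon^2$ and $\Lambda\asymp\bar\varepsilon^2/q$, these choices satisfy
$$q\ge\frac1k,\qquad qR^2\le\frac2r,\qquad N\asymp\frac{\ell+\sqrt{k\ell q/r}}{\bar\varepsilon^2\theta^2}.\tag{3}$$
Write $[y]_b$ for the projection of $y$ onto the ball of radius $b$.

> **Algorithm 1. $\mathfrak T^{\rm proj}_\varepsilon$: Projection-based LDP Test**
>
> **Input:** Samples $A$ and $B$ of size $n$, a multiple of 4.
> **Null hypothesis:** $\mu_{\mathbf A}-\mu_{\mathbf B}=\delta_0$.
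>
> 1. Publish $\Gamma\in\mathbb R^{j\times d}$ with independent $\mathcal N(0,1/j)$ entries.
> 2. Split each sample into two halves, and split each half equally into core users and tail users.
> 3. A core user runs $\mathfrak V_2([\Gamma x]_2)$ independently $r$ times. The server records the average.
> 4. A tail user computes $y=[\Gamma x]_{2+R}-[\Gamma x]_2$. The user responds with probability $1/2$ if $y\ne0$, and with probability $q/2$ if $y=0$. A response is one run of $\mathfrak V_R(y)$, and the server records twice its value. Silence is recorded as $0$.
> 5. For each half of each sample, add the average core record and the average tail record. Call the results $\hat A_1,\hat A_2,\hat B_1,\hat B_2$.
> 6. Let $U_i=\hat A_i-\hat B_i-\Gamma\delta_0$ and $W=\langle U_1,U_2\rangle$.
> 7. Reject if and only if $W>\theta^2/2$.

**Theorem 2.** *The one-round test $\mathfrak T^{\rm proj}_\varepsilon$ is $\varepsilon$-LDP.*

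**Proof:** A core user spends $r\bar\varepsilon\le\varepsilon$. For a tail user, the probability of sending a given bit varies by a factor of at most $e^{\bar\varepsilon}/q=e^\varepsilon$. The probability of silence varies by a factor of at most $2-q\le1/q\le e^\varepsilon$. ∎

**Theorem 3.** *There are universal constants $C_1,C_2$ such that, for $n\ge C_2N$, any $\rho\ge1$, any $\delta_0$, and any two populations,*
$$|W-D^2|\le\tfrac1{10}\big(D^2/\rho+\rho\theta^2\big)\tag{4}$$
*with probability at least $1-\alpha\beta$. With $\rho=1$, the test has significance level $\alpha$ and power $1-\beta$.*

**Proof:** Put $\Psi=D^2/\rho+\rho\theta^2$, so that $\Psi\ge\max\{2\theta D,\theta^2\}$. We exclude fewer than $100$ bad events. Suitable constants give each of them probability at most $e^{-\ell}/100$, because $\ell\ge\ln16$. Note that $k\le\theta^{-2}$, so $n\ge C_2k\ell$.

*The projection.* Fix $x$ in the unit ball. By (F1), $\Pr[\|\Gamma x\|>2]\le e^{-j/2}$, and
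$$\mathbf E(\|\Gamma x\|-2-R)_+\le\int_{1+R}^\infty e^{-jt^2/2}\,dt\le e^{-j/2-k}.$$
We claim that, except with probability $4e^{-j/4}$ over $\Gamma$, both populations satisfy
$$\Pr_x[\|\Gamma x\|>2]\le e^{-j/4}\le q,\qquad \mathbf E_x(\|\Gamma x\|-2-R)_+\le\theta e^{-j/4}\le\frac\theta{200}.\tag{5}$$
The first bound follows by averaging over $x$ and applying Markov's inequality. So does the second when $k=\ln(e/\theta)$. When $k=d$, (F1) gives $\|\Gamma\|_{\rm op}\le2+R$ except with probability $e^{-j/2}$, and then the expectation in (5) is zero.

By (F1) we may also assume $|\|\Gamma\delta\|^2-D^2|\le D^2/(100\rho)$. Fix such a $\Gamma$.

The means of a core record and a tail record add up to $\mathbf E_x[\Gamma x]_{2+R}$. Hence $\nu=\mathbf EU_1=\mathbf EU_2$ satisfies $\|\nu-\Gamma\delta\|\le\theta/100$. It follows that
$$\big|\|\nu\|^2-D^2\big|\le0.03\,\Psi,\qquad\|\nu\|\le2D+\theta.\tag{6}$$

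*Sampling noise.* Let $\mathcal F$ consist of all users' vectors and the set of tail users who respond. Write $U_i=\nu+\xi_i+\zeta_i$, where $\nu+\xi_i=\mathbf E[U_i\mid\mathcal F]$.

Each $\xi_i$ is a sum of four centered i.i.d. averages. Before centering, the summands have norm at most $\max\{2,2R\}\le C\sqrt k$. By (3) and (5), their second moments are at most $\max\{4,2qR^2\}=4$. Since $n\ge k\ell$, (F3) gives
$$\|\xi_i\|\le C\sqrt{\ell/n}.$$

*Privacy noise.* By (5), a tail user responds with probability at most $q$. As $qn\ge C_2\ell$, a Chernoff bound lets us assume that each of the four tail groups has at most $qn/2$ responses.

Condition on $\mathcal F$, and let $v=1/(r\bar\varepsilon^2)$. By Proposition 1 and (3), the vectors $\zeta_1,\zeta_2$ are independent and subgaussian with parameter
$$\frac Cn\Big(\frac1{r\bar\varepsilon^2}+\frac{qR^2}{\bar\varepsilon^2}\Big)\le\frac{Cv}n.$$
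Since $j\ge\ell$, (F2) gives $\|\zeta_1\|\le C\sqrt{vj/n}$. Now expand
$$W-\|\nu\|^2=\langle\nu,\xi_1+\xi_2\rangle+\langle\xi_1,\xi_2\rangle+\langle\zeta_1,\nu+\xi_2\rangle+\langle U_1,\zeta_2\rangle.$$
Apply (F2) to the last two terms, conditioning also on $\zeta_1$ for the last one. Using $v\le\bar\varepsilon^{-2}$, we obtain
$$\big|W-\|\nu\|^2\big|\le C\Big(\|\nu\|\sqrt{\frac{\ell}{n\bar\varepsilon^2}}+\frac\ell{n\bar\varepsilon^2}+\frac{v\sqrt{j\ell}}n\Big).$$
We have $\ell/\bar\varepsilon^2\le\theta^2N$, and (3) gives $v\sqrt{j\ell}\le C\sqrt{C_1}\,\rho\theta^2N$. For large $C_2$, the right side is therefore at most $0.07\,\Psi$. Together with (6), this proves (4).

For $\rho=1$, (4) gives $W\le0.1\theta^2$ when $D=0$, and $W\ge0.8\theta^2$ when $D\ge\theta$. ∎

**How to use Theorem 3.** The sample size can be fixed before the experiment, with no knowledge of either covariance matrix. For example, suppose each user has $d$ counters in $[0,m]$ and $\varepsilon\le1$. After centering, the vectors have norm at most $m\sqrt d/2$. A root-mean-square shift of $\theta\le m/2$ is then detected with
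$$O\Big(\frac{m^2}{\varepsilon^2\theta^2}\big(\ell+\sqrt{\ell\ln(em/\theta)}\big)\Big)$$
users, however the shift is spread among the counters.

### Extensions for Equivalence Tests and Effect Sizes

An experimenter may want to certify that a change is small, or to report its size. The parameter $\rho$ allows both.

**Theorem 4.** *With $O(N)$ users per population:*

*i) for any margin $D_0\ge0$, a one-round $\varepsilon$-LDP test distinguishes $D\le D_0$ from $D\ge D_0+\theta$, with both errors at most $\alpha\beta$;*

*ii) a two-round $\varepsilon$-LDP protocol outputs $\hat D$ with $|\hat D-D|<\theta/2$ with probability at least $1-2\alpha\beta$.*

*For $\delta_0=0$, the guarantee in ii) requires $\Omega(N)$ users.*

**Proof:** For i), let $D_1=D_0+\theta$ and $\rho=D_1/\theta$. By (4), $D\le D_0$ gives
$$W\le D_0^2+\theta D_1/5\le D_1^2-4\theta D_1/5,$$
while $D\ge D_1$ gives $W\ge D_1^2-\theta D_1/5$. Use the threshold $D_1^2-\theta D_1/2$.

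For ii), compute $W_1$ with $\rho=1$. Then compute $W_2$ on fresh users with $\rho\theta=\sqrt{\max\{W_1,\theta^2\}}$, and output $\hat D=\sqrt{\max\{W_2,0\}}$.

Let $\bar D=\max\{D,\theta\}$. One application of (4) gives $0.89\bar D\le\rho\theta\le1.1\bar D$, and a second gives $|W_2-D^2|\le0.23\,\theta\bar D$. So the error is at most $0.23\,\theta$ if $D\ge\theta$, and at most $\sqrt{0.23}\,\theta$ otherwise.

Finally, comparing $\hat D$ with $\theta/2$ is a test with both errors at most $2\alpha\beta$. The last claim follows from Theorem 5 below. ∎

## Optimality of the Sample Size

**Theorem 5.** *Let $\delta_0=0$. Every $\varepsilon$-LDP test with significance level $\alpha$ and power $1-\beta$ needs at least $cN$ users per population, regardless of interaction.*

The first term of (2) already arises for scalars.

**Proposition 3.** *Every such test needs $n\ge c\ell/(\bar\varepsilon^2\theta^2)$.*

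The proof is in the appendix. The rest of this section establishes the second term.

**Fixing the parameters.** Let $C_0$ be a large constant. If $k<C_0\ell\Lambda/T$, then
$$\sqrt{k\ell/(\Lambda T)}\le\sqrt{C_0}\,\ell/T\le2\sqrt{C_0}\,\ell/\bar\varepsilon^2,$$
and Proposition 3 suffices. So assume $k\ge C_0\ell\Lambda/T$, and set
$$p=\lfloor k/100\rfloor,\qquad M=6^p,\qquad n=\Big\lfloor\frac{10^{-4}}{\theta^2}\sqrt{\frac{p\ell}{\Lambda T}}\Big\rfloor,\qquad s=(n\Lambda)^{-1/2}.$$
We have $\Lambda/T\ge\sqrt{1+\Lambda}$ and $\theta\le e^{1-k}\le M^{-50}$. Taking $C_0$ large makes $p$ as large as we need, and ensures
$$p\ge5\ell\Lambda/T,\qquad \Lambda\le e^\varepsilon\le p^2\le M,\qquad n\ge M^{99},\qquad s\le M^{-49}.\tag{7}$$

Suppose, for a contradiction, that some test uses at most $n/101$ users per population. Take the majority of $101$ runs on disjoint users. Its errors are at most $\alpha^{10}$ and $\beta^{10}$, because $(4a(1-a))^{101/2}\le a^{10}$ for $a\le1/4$. Adding idle users, we obtain a test with $n$ users per population for which
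$$\text{both errors are below }10^{-6},\text{ and one of them is at most }e^{-5\ell}.\tag{8}$$

**Hard populations.** Work in a $p$-dimensional subspace, and let $\mathbf B$ be the point mass at $0$. Let $\mathcal X$ be the union of the cube $\{\pm p^{-1/2}\}^p$ and a symmetric $\frac12$-net of the unit sphere with at most $2\cdot5^p$ points. Then $|\mathcal X|\le M$.

Let $P_0$ be the equal mixture of the uniform distributions on these two sets. It has mean zero, and every point has mass at least $1/(2M)$.

We take $\mathbf A=P_0+h$, where $h$ lies in the Euclidean space
$$\mathcal H=\Big\{h\in\mathbb R^{\mathcal X}:\sum_xh(x)=0\Big\}.$$
This is a probability distribution whenever $\|h\|\le M^6s$, and its mean is $\mu(h)=\sum_xh(x)x$. Let $\mathcal K=\{h\in\mathcal H:\mu(h)=0\}$ be the perturbations that preserve the null hypothesis.

There are two useful ways to move the mean by a vector $w$.

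- *Through the cube.* Set $(\Phi w)(x)=p2^{-p}\langle w,x\rangle$ on the cube and $0$ elsewhere. The map $\Phi$ is linear, $\mu(\Phi w)=w$, and $\|\Phi w\|\le\|w\|$.
- *Through the net.* The convex hull of the net contains the ball of radius $\frac12$. Write $w/(2\|w\|)$ as a convex combination $\sum_xa_xx$, and set $h_w=\|w\|\sum_xa_x(\mathbf 1_x-\mathbf 1_{-x})$. Then $\mu(h_w)=w$ and $\|h_w\|_1\le2\|w\|$.

The cube will bound the total information about the mean. The net will bound the information in any single direction.

For $0\le t\le s^2/17$, let $\pi_t$ be the law of $h=\Phi w+g$. Here $w\sim\mathcal N(0,tI_p)$, and $g$ is an independent isotropic Gaussian on $\mathcal K$ with variance $s^2$ in each direction. The covariance of $\pi_t$ is at most $2s^2$ times the identity, so
$$\pi_t(\|h\|>Ms)\le2/M.\tag{9}$$

**Likelihoods of transcripts.** Let $Q^h$ be the law of the transcript when $\mathbf A=P_0+h$. For the $i$-th user of $A$, define a vector $f_i\in\mathbb R^{\mathcal X}$, which depends on $z$, by
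$$1+f_i(x)=\frac{q_i(z\mid x)}{\sum_{x'}P_0(x')q_i(z\mid x')}\in[e^{-\varepsilon},e^\varepsilon].$$
Since $(y-1)^2\le\Lambda y$ on this interval,
$$\langle f_i,P_0\rangle=0,\qquad f_i(x)^2\le\Lambda(1+f_i(x)),\qquad\|f_i\|^2\le M^2\Lambda.\tag{10}$$
By (1), the likelihood ratio is
$$L_h=\frac{dQ^h}{dQ^0}=\prod_{i=1}^n\big(1+\langle f_i,h\rangle\big).$$

Put $S=\sum_if_i$ and $V=\sum_if_if_i^\top$. Define the mixture likelihood and its Gaussian approximation by
$$F_t=\mathbf E_{h\sim\pi_t}\big[\mathbf 1\{\|h\|\le M^6s\}\,L_h\big],\qquad G_t=\mathbf E_{h\sim\pi_t}\exp\big(\langle S,h\rangle-\tfrac12h^\top Vh\big).$$
Let $Q_t$ be the measure with density $F_t$ with respect to $Q^0$. It mixes transcripts of valid populations, and its total mass lies in $[1-2/M,1]$. The mixture $Q_0$ contains only null populations.

Call a transcript *typical* if the projection of $S$ onto $\mathcal H$ has norm at most $M^5/s$.

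**Proposition 4.** *For each $t\in[0,s^2/17]$, the atypical transcripts have $Q_t$-mass at most $3/M$. Every typical transcript satisfies $\frac34G_t\le F_t\le\frac43G_t$.*

The proof is in the appendix.

**Proposition 5.** *For every typical transcript there are numbers $b_l\in\mathbb R$ and $\kappa_l\ge0$, not depending on $t$, such that*
$$\ln\frac{G_t}{G_0}=\frac12\sum_{l=1}^p\Big(\frac{tb_l^2}{1+t\kappa_l}-\ln(1+t\kappa_l)\Big),\tag{11}$$
$$\max_l\kappa_l\le17n\Lambda,\qquad\sum_l\kappa_l\le8npT.$$

**Proof:** In the definition of $G_t$, integrate over $g$ first. Completing the square gives $G_0\exp(\langle b,w\rangle-\frac12w^\top Jw)$ for some vector $b$. The matrix $J$ is the Schur complement defined by
$$w^\top Jw=\min_{g\in\mathcal K}\Big\{(\Phi w+g)^\top V(\Phi w+g)+\frac{\|g\|^2}{s^2}\Big\}.\tag{12}$$
Integrating over $w$ in an eigenbasis of $J$ gives (11), where the $\kappa_l$ are the eigenvalues.

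*The largest eigenvalue.* For a typical transcript,
$$S(x)=\langle S,\mathbf 1_x-P_0\rangle\le2M^5/s\le n$$
by (7). So (10) gives $V_{xx}\le\Lambda(n+S(x))\le2n\Lambda$. Since $V$ is positive semidefinite, all its entries obey this bound in absolute value. Hence $h_w^\top Vh_w\le8n\Lambda\|w\|^2$.

Choose $g=h_w-\Phi w$ in (12). It lies in $\mathcal K$ and has norm at most $3\|w\|$. Thus $w^\top Jw\le(8+9)n\Lambda\|w\|^2$.

*The trace.* Choosing $g=0$ in (12) gives
$$\operatorname{tr}J\le\sum_i\sum_l\langle f_i,\Phi e_l\rangle^2.$$
Fix $i$, and let $U$ be the uniform distribution on the cube. Since $U\le2P_0$, we have $\omega=\mathbf E_U[1+f_i]\le2$.

Let $U'$ have density $(1+f_i)/\omega$ with respect to $U$. By (1) this density lies in $[e^{-\varepsilon},e^\varepsilon]$. So $\chi^2(U'\|U)\le\Lambda$, and Jensen's inequality gives $\mathrm{KL}(U'\|U)\le\ln(1+\Lambda)=T$.

Because $U$ is a product measure, this divergence is at least the sum of the divergences of the coordinates. Pinsker's inequality then gives $\sum_l(\sqrt p\,\mathbf E_{U'}x_l)^2\le2T$. Finally, $\langle f_i,\Phi e_l\rangle=p\,\omega\,\mathbf E_{U'}x_l$, so each user contributes at most $8pT$. ∎

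In an interactive protocol, $J$ is random and may be correlated with the signal. The next inequality avoids this difficulty, because it is proved for each typical transcript before any expectation is taken.

**Proposition 6.** *Let $0<u<t\le s^2/17$ and $\Delta=68n^2p\Lambda T$. There is $\lambda<1$ with $u/t\le\lambda\le2u/t$ such that every event $E$ satisfies*
$$Q_u(E)\le\frac3M+2e^{ut\Delta}\,Q_0(E)^{1-\lambda}\,Q_t(E)^\lambda.\tag{13}$$

**Proof:** Put $a=17n\Lambda$ and
$$\lambda=\frac{u(1+ta)}{t(1+ua)}.$$
The stated bounds on $\lambda$ hold because $u<t$ and $ta\le1$. For $0\le\kappa\le a$, the ratio $(1+t\kappa)/(1+u\kappa)$ increases in $\kappa$, so
$$\frac u{1+u\kappa}\le\lambda\,\frac t{1+t\kappa}.$$
By concavity of the logarithm,
$$\lambda\ln(1+t\kappa)-\ln(1+u\kappa)\le\ln\frac{1+\lambda t\kappa}{1+u\kappa}\le(\lambda t-u)\kappa\le uta\kappa.$$
Substitute these two inequalities in (11) and use the trace bound. On every typical transcript we get
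$$G_u\le e^{ut\Delta}\,G_0^{1-\lambda}G_t^\lambda.$$
By Proposition 4, the same holds for $F$ with an extra factor $(4/3)^2<2$. Integrate over the typical part of $E$ and apply Hölder's inequality. The rest of $E$ has $Q_u$-mass at most $3/M$. ∎

**Proof of Theorem 5:** Let $\tau=e^3\theta^2/p$. The choice of $n$ and (7) give
$$4\tau\le s^2/17,\qquad\tau^2\Delta\le68e^6\cdot10^{-8}\,\ell\le\ell/1000.$$
For $0<y<1$, we have $\Pr[\chi_p^2\le yp]\le(ey)^{p/2}$. So under $\pi_\tau$, the mean of $\mathbf A$ has norm less than $\theta$ with probability at most $e^{-p}\le e^{-5\ell}$. By (8), there are two cases.

*The type-I error is at most $e^{-5\ell}$.* The power guarantee gives $Q_\tau(\text{reject})\ge0.9$. Apply (13) with $(u,t)=(\tau,4\tau)$, for which $\lambda\le1/2$. We get
$$0.9\le3/M+2e^{\ell/250-5\ell/2},$$
which is false.

*The type-II error is at most $e^{-5\ell}$.* Let $u=\tau/\sqrt\ell$. Applying (13) with $t=4u$ gives
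$$Q_u(\text{reject})\le3/M+2e^{0.004}\cdot10^{-3},$$
so $Q_u(\text{accept})\ge0.9$. On the other hand, $Q_\tau(\text{accept})\le2e^{-5\ell}\le e^{-4\ell}$. Apply (13) again with $t=\tau$, for which $\lambda\ge1/\sqrt\ell$. We get
$$0.9\le3/M+2e^{\sqrt\ell/1000-4\sqrt\ell},$$
which is also false.

Hence every test needs more than $n/101\ge c\,\theta^{-2}\sqrt{k\ell/(\Lambda T)}$ users per population. Together with Proposition 3, this proves the theorem. ∎

## Conclusion

We have determined the sample size for comparing two bounded mean vectors under LDP, jointly in the dimension, effect size, privacy budget, significance, and power. One round with public coins is optimal among all interactive protocols. The dimension matters only up to $\ln(em/\theta)$, and until then its cost is unavoidable. We have not optimized the constants or evaluated the test empirically. The lower bound is for the Euclidean ball, and the exact logarithmic factors for other domains, such as a box, remain open.

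## Appendix

### Proof to Proposition 2

Fix the public coins. The output law of a mean-only randomizer is affine in its input $x$. Its density with respect to the output law at $0$ is therefore $1+\langle u_i(z),x\rangle$ for some vector $u_i(z)$. Applying privacy to a countable dense set of pairs $\pm x$ gives $\|u_i(z)\|\le\tanh(\varepsilon/2)\le\bar\varepsilon$ almost everywhere.

Let the null have both populations concentrated at $0$. Consider the $2d$ alternatives in which $\mathbf A$ moves to a point $\pm\theta e_l$. By the AM–GM inequality, their average likelihood ratio is at least
$$\exp\Big(\frac1{2d}\sum_{i,l}\ln(1-\theta^2u_{il}^2)\Big)\ge e^{-n\bar\varepsilon^2\theta^2/d}.$$
Integrating over the event of acceptance gives $\frac14\ge\frac34e^{-n\bar\varepsilon^2\theta^2/d}$, which implies the claim. ∎

### Proof to Proposition 3

Let both populations be supported on $\{\pm e_1\}$, with means $ye_1$ and $-ye_1$, where $|y|\le3/4$. By (1), the likelihood ratio against $y=0$ has the form $\prod_{i=1}^{2n}(1+yu_i(z))$ with $|u_i(z)|\le\bar\varepsilon$. Its logarithm has second derivative at least $-32n\bar\varepsilon^2$ in $y$.

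Integrals of log-convex functions are log-convex. So for each event $E$ of positive probability,
$$y\mapsto\ln\Pr\nolimits_y[E]+16n\bar\varepsilon^2y^2$$
is convex. Put $\kappa=n\bar\varepsilon^2\theta^2$.

For acceptance, compare $y=0$ with $y=\pm\theta/2$. This gives $\ln\frac34\le\ln\beta+4\kappa$.

For rejection, write $\frac\theta2=\frac13\cdot0+\frac23\cdot\frac{3\theta}4$. This gives $\ln\frac34+4\kappa\le\frac13\ln\alpha+6\kappa$.

Since $\alpha,\beta\le1/4$, the two inequalities imply $\kappa\ge c\ell$. ∎

### Proof to Proposition 4

For $\|h\|\le M^6s$, (7) and (10) give
$$|\langle f_i,h\rangle|\le M^7/\sqrt n\le\tfrac12.\tag{14}$$

*Atypical transcripts are rare.* Fix $h$ with $\|h\|\le Ms$ and a unit vector $v\in\mathcal H$. Let
$$y_i=\frac{\langle f_i,v\rangle}{1+\langle f_i,h\rangle}.$$
For all small real $a$,
$$\mathbf E_{Q^h}\prod_i(1+ay_i)=\mathbf E_{Q^0}L_{h+av}=1.$$
The coefficient of $a^2$ must vanish, so
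$$\mathbf E_{Q^h}\Big(\sum_iy_i\Big)^2=\mathbf E_{Q^h}\sum_iy_i^2\le4nM^2\Lambda=4M^2/s^2.$$
Also,
$$\Big|\langle S,v\rangle-\sum_iy_i\Big|\le2\sum_i|\langle f_i,v\rangle\langle f_i,h\rangle|\le2M^3/s.$$
Thus $\mathbf E_{Q^h}\langle S,v\rangle^2\le16M^6/s^2$. Sum over an orthonormal basis of $\mathcal H$ and apply Markov's inequality. The atypical transcripts have $Q^h$-probability at most $16/M^3\le1/M$. With (9), their $Q_t$-mass is at most $3/M$.

*The Gaussian approximation.* For $|y|\le\frac12$, we have $|\ln(1+y)-y+y^2/2|\le|y|^3$. So (14) gives, for every $\|h\|\le M^6s$,
$$\Big|\ln L_h-\langle S,h\rangle+\tfrac12h^\top Vh\Big|\le M^{21}/\sqrt n\le1/M.\tag{15}$$
In particular, $F_t\le e^{1/M}G_t$.

For the other direction, fix a typical transcript and consider the probability measure
$$G_t^{-1}\exp\big(\langle S,h\rangle-\tfrac12h^\top Vh\big)\,\pi_t(dh).$$
If $\Sigma$ is the covariance of $\pi_t$, this measure is Gaussian on $\mathcal H$, with covariance
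$$\Sigma'=\Sigma^{1/2}(I+\Sigma^{1/2}V\Sigma^{1/2})^{-1}\Sigma^{1/2}\preceq\Sigma$$
and mean $\Sigma'S$. By typicality, the mean has norm at most $2M^5s$. The second moment is therefore at most $4M^{10}s^2+2Ms^2\le6M^{10}s^2$.

By Markov's inequality, this measure gives the set $\{\|h\|>M^6s\}$ mass at most $1/M$. With (15), we obtain $F_t\ge e^{-1/M}(1-1/M)G_t$. Both stated bounds follow because $M$ is large. ∎
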